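# How a Rescaling Symmetry Limits the Self-Assembling Motif

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Self-Assembling Motif (SAM) of Liao et al. builds its own credit-assignment circuit and relies on weight decay to align its two streams. We show that an exact rescaling symmetry of the rule limits this mechanism. On any task, with at least two hidden levels and for almost every choice of level-specific learning and decay rates, either the weights grow exponentially along a sequence of times or the output decays exponentially to zero. We then study continuous-time SAM with linear feedback, equal learning rates and common decay $\gamma$, on strictly orthogonally separable two-class data. At every width, every run that keeps a positive margin shows such growth. Suppose also that the run has well-defined positive alignment rates and that the product of its level sizes grows subexponentially. Then the relative pathway error does not vanish, and the last of $n$ levels aligns, relative to its size, at rate at most $(\sqrt2-1)n\gamma/(2^{n/2}-1)$. For small $\gamma$ this bound is attained from an open set of initializations. If the same rates must also serve one-class data, the best level-by-level tuning improves the factor $2^{-n/2}$ only to $2^{-n/4}$.

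**Significance**

A self-assembling circuit must finish its assembly in reasonable time and with synapses of limited strength. We prove that deep SAM networks can fail both requirements on simple tasks that they classify perfectly. The failure is invisible in the loss, and wider feedback pathways do not remove it.

**Keywords:** Biological learning | Heterosynaptic plasticity | Self-assembly | Symmetry | Lower bounds

## 1 Introduction

A theory in which learning circuits build themselves has to explain more than the direction of each synaptic update. It must also explain why the construction settles, and how long that takes. These questions become harder with depth, because each level is built from signals carried by other levels that are still under construction.

Liao et al. [1] proposed a concrete model of such a process. Their Self-Assembling Motif couples an ascending and a descending stream through four plastic matrices per level. Its theory has two parts. The mismatch between reciprocal cross-stream connections always decays at the weight-decay rate $\gamma$. If a second quantity, the pathway error, is also small, the updates approximate preconditioned gradient descent. The behavior of the pathway error is left open, and Huh [2] identifies its dependence on depth as a main challenge.

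The natural completion of this theory would say that a circuit that learns settles to bounded weights, aligns on the time scale $1/\gamma$, and eliminates its pathway error. We show that all three statements can fail, already on two training points.

The first two failures come from a symmetry. Multiply all synapses arriving at one level by a constant, and divide those arriving at another level by the same constant. The output is unchanged, as in any ReLU network. In SAM, *all future learning* is unchanged too. Nothing therefore restores the relative sizes of the levels, and any persistent difference in their growth accumulates. We call this **scale drift**.

Theorem 1 shows that, on any task, avoiding both growth and forgetting requires exact tuning of the rates across levels. Theorem 2 treats all rates, including the uniform ones of [1], in continuous time on orthogonally separable data. For runs that assemble at steady rates, it bounds the alignment rate of each level in terms of the level below. Theorem 3 constructs stable solutions that attain the bound.

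## 2 Related Work

The closest results are those of [1], which we compare with ours in Section 3. To our knowledge, the symmetry of SAM has not been noted before, and no lower bound on its assembly time was known.

### 2.1 Stability of local learning rules

Ziyin, Chuang and Poggio [3] derive gradient learning in general heterosynaptic circuits from a stationarity hypothesis, and suggest that passive decay suffices for stability. Their conditional theorems are unaffected by our results. Corollary 1 shows, however, that decay need not stabilize SAM.

Other instabilities of local rules are known. Continuous-time Kolen–Pollack learning can diverge despite alignment, through excessive closed-loop gain [4, 5]. Node perturbation can diverge through weight diffusion [6]. Scale drift needs no noise and occurs while the output converges. A closer analogy is the wind-up of two homeostatic controllers with incompatible targets [7].

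### 2.2 Symmetry and balance in deep networks

Path-SGD was designed to commute with ReLU rescalings [8]. Motion along symmetry orbits is classical in equivariant dynamics [9]. Li and Arora traded weight decay for a time-dependent rescaling in normalized networks [10], and we use the same device level by level.

We also adapt the balance laws of gradient flow [11, 12] and their use in proving rank-one structure [13]. Orthogonally separable data, and cone arguments for class-selective neurons, come from the study of two-layer gradient flow [14, 15]. Our contribution is the relation these tools reveal between consecutive levels of SAM.

## 3 Results

### 3.1 SAM has an exact rescaling symmetry

***Notation.*** There are $n\ge2$ hidden levels, of arbitrary upstream and downstream widths, and no biases. We index matrices by the level that receives them:

$$\theta_\ell=(W_\ell,\bar V_\ell,V_\ell,\bar W_\ell),\qquad r_\ell=\|\theta_\ell\|.$$

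In [1] these matrices are called $W^{\ell-1},\bar V^{\ell-1},V^\ell,\bar W^\ell$. Matrix norms are Frobenius norms, and $\theta$ collects all weights, including the readout.

Let $\sigma$ be the ReLU and $D_\ell$ its diagonal gate matrix. The upstream pass is $a_0=x$, $a_\ell=\sigma(W_\ell a_{\ell-1})$, $f=W_{\rm out}a_n$. The downstream pass starts from the error $\bar a_{n+1}=e=-\nabla_fF$ and is linear, $\bar a_\ell=\bar W_\ell\bar a_{\ell+1}$, which is the default in [1]. The rule is

$$
\begin{aligned}
\Delta W_\ell&=\eta_W^\ell D_\ell\bar V_\ell\bar a_\ell a_{\ell-1}^T-\gamma_\ell W_\ell, &
\Delta\bar V_\ell&=\eta_V^\ell a_\ell\bar a_\ell^T-\gamma_\ell\bar V_\ell,\\
\Delta\bar W_\ell&=\eta_{\bar W}^\ell V_\ell a_\ell\bar a_{\ell+1}^T-\gamma_\ell\bar W_\ell, &
\Delta V_\ell&=\eta_V^\ell\bar a_\ell a_\ell^T-\gamma_\ell V_\ell,
\end{aligned}\tag{1}
$$

with $\Delta W_{\rm out}=\eta_{\rm out}ea_n^T-\gamma_{\rm out}W_{\rm out}$. All rates are positive. This is Algorithm 2 of [1] with matched interstream rates, except that we let the rates depend on the level. Proofs are in SI Theory.

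**Lemma 1 (Rescaling).** *If $k_1,\dots,k_n>0$ and $\prod_\ell k_\ell=1$, the map $\theta_\ell\mapsto k_\ell\theta_\ell$ preserves $f$ and commutes with the update (1).*

Gradient descent behaves differently. Enlarging a layer in this way shrinks its gradient, so weight decay restores the balance.

### 3.2 Bounded learning requires exact tuning

We say that the weights *grow exponentially* if $\limsup_{t\to\infty}t^{-1}\log\|\theta(t)\|>0$.

**Theorem 1.** *Fix the widths, a differentiable loss, a sequence of minibatches, the initialization and the readout rates. For Lebesgue-almost every choice of*

$$(\gamma_\ell,\eta_W^\ell,\eta_V^\ell,\eta_{\bar W}^\ell)_{\ell=1}^n\in\big((0,1)\times(0,\infty)^3\big)^n,$$

*either the weights of the discrete algorithm (1) grow exponentially, or $\sup_{|x|\le1}|f_t(x)|$ tends to zero exponentially.*

**Remark 1.** The theorem places no condition on the data. Its exceptional set could, however, contain the choice of identical rates at all levels. The next result addresses that choice.

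### 3.3 Assembly slows exponentially with depth

Consider a scalar output and finitely many samples $(x_k,y_k)$ with $y_k=\pm1$. A **task** will mean such a set that is strictly orthogonally separable:

$$y_jy_k\,x_j\cdot x_k>0\quad\text{for all }j,k.$$

It is a *two-class* task if both labels occur, and a *one-class* task otherwise.

A **run** is a locally absolutely continuous solution on $[0,\infty)$ of the continuous-time version of (1), with the plasticity terms summed over samples. A gate may take any value in $[0,1]$ at zero preactivation. The errors may be any measurable functions with $0\le y_ke_k(t)\le1$. This includes the logistic loss under any schedule of sample presentation.

***Alignment errors.*** The interstream error of [1] is $E_v^\ell=V_\ell-\bar V_\ell^T$. The pathway error is

$$E_p^\ell(x)=\mathcal F^\ell(x)-\bar W_\ell\bar V_{\ell+1}^T,\qquad \mathcal F^\ell(x)=V_\ell D_\ell(x)W_{\ell+1}^T.$$

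Although $E_v^\ell$ always decays at rate $\gamma_\ell$, the streams align only if it becomes small relative to the weights. The relevant quantity is

$$\varepsilon_\ell(t)=\frac{\|E_v^\ell(t)\|}{r_\ell(t)}=\frac{e^{-\gamma_\ell t}\|E_v^\ell(0)\|}{r_\ell(t)}.$$

**Definition 1.** A run *learns* if $\liminf_{t\to\infty}\min_ky_kf_t(x_k)>0$. It *assembles steadily* if it learns, the product $r_1\cdots r_n$ grows subexponentially, and the *assembly rates*

$$g_\ell=\gamma_\ell+\lim_{t\to\infty}t^{-1}\log r_\ell(t)$$

exist and are positive.

Thus $\varepsilon_\ell=e^{-g_\ell t+o(t)}$ whenever the streams start unaligned. A bounded run that learns would assemble steadily with $g_\ell=\gamma_\ell$. Define

$$\Gamma=\sum_{\ell=1}^n\gamma_\ell,\qquad \omega_\ell^2=\eta_V^\ell\prod_{j\le\ell}\eta_W^j\prod_{j\ge\ell}\eta_{\bar W}^j.$$

**Theorem 2.** *For all widths, rates and initializations, a run that assembles steadily satisfies $\sum_\ell g_\ell=\Gamma$. On a one-class task, $g_\ell/\omega_\ell$ is the same at every level. On a two-class task,*

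$$\frac12\,\frac{g_\ell}{\omega_\ell}\ \le\ \frac{g_{\ell+1}}{\omega_{\ell+1}}\ \le\ \frac1{\sqrt2}\,\frac{g_\ell}{\omega_\ell}\qquad(1\le\ell<n),\tag{2}$$

*and*

$$\liminf_{t\to\infty}\ \max_k\frac{\|E_p^1(x_k)\|}{\|\mathcal F^1(x_k)\|}\ge\frac1{\sqrt2}.\tag{3}$$

**Remark 2.** The factor $\sqrt2$ in (2) has a circuit interpretation. Each level splits into two populations, one for each class, with forward gains $u^+$ and $u^-$. Errors from both classes share one feedback pathway, whose gain becomes $\sqrt{(u^+)^2+(u^-)^2}$. Moving up one level replaces a feedback gain by a forward gain in the signal that drives plasticity. The best compromise between the two classes loses a factor $\sqrt2$.

**Corollary 1 (Uniform rates).** *Suppose the rates and the decay $\gamma$ do not depend on the level, and $q:=\sqrt{\eta_W/(2\eta_{\bar W})}<1$. On a two-class task, every run that learns has exponentially growing weights. Every run that assembles steadily satisfies*

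$$g_1\ge\frac{n\gamma(1-q)}{1-q^n},\qquad g_n\le\frac{n\gamma(1-q)}{1-q^n}\,q^{\,n-1}.\tag{4}$$

The first assertion needs no steadiness hypothesis. It excludes fixed points, cycles and bounded irregular motion that keep a positive margin.

Equal rates give $q=2^{-1/2}$. The ratio $\eta_{\bar W}/\eta_W=0.8$ reported in [1] gives $q\approx0.79$. With equal rates and ten levels, $g_1-\gamma\ge2.02\gamma$ and $g_{10}\le0.134\gamma$. Asymptotically, each tenfold improvement in alignment at the last level then costs more than a $10^{15}$-fold growth of the first.

**Corollary 2 (Tuned rates).** *Fix any level-dependent rates. Either on all one-class tasks or on all two-class tasks, every run that learns has exponentially growing weights. Likewise, on at least one of these two families, every run that assembles steadily satisfies*

$$\min_\ell g_\ell\le\Gamma\,2^{-(n-1)/4}.\tag{5}$$

### 3.4 The rate bounds are attained by stable solutions

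**Theorem 3.** *Take the samples $x=y=\pm1$, the averaged logistic loss, and two upstream neurons and one downstream neuron per level. Fix any depth and learning rates, and let all decays equal a sufficiently small $\gamma>0$. If all learning rates are 1, then $\gamma<1/5$ suffices.*

*From a nonempty open set of initializations, the run assembles steadily, its training outputs converge, and the upper bound in (2) is an equality at every level. An open set of steadily assembling runs also exists when the negative sample is removed.*

*In the two-class case with all learning rates 1, these runs satisfy, for $x=\pm1$ and $1\le\ell<n$,*

$$\|E_p^\ell(x)\|=e^{(g_\ell+g_{\ell+1}-2\gamma)t+o(t)},\qquad \frac{\|E_p^\ell(x)\|}{\|\mathcal F^\ell(x)\|}\to\sqrt{5-2\sqrt2}.\tag{6}$$

Both bounds in (4) are therefore exact. Bound (5) is sharp up to an absolute constant. Indeed, the choice $\eta_W^\ell=\eta_{\bar W}^\ell=1$, $\eta_V^\ell=2^{\ell/2}$ gives $\min_\ell g_\ell\ge(1-2^{-1/4})\Gamma2^{-(n-1)/4}$ in both examples.

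**Remark 3.** For $n\ge3$, the absolute pathway error in (6) grows at the first level. It tends to zero at every level $\ell>1+2\log_2n$. Yet the relative error converges to the same constant, about $1.47$, everywhere. A falling pathway error on most levels can thus reflect scale drift alone.

## 4 Discussion

The approximation theorem of [1] assumes a small pathway error. Our results show that small relative pathway error cannot in general be derived from the rule, even for runs whose outputs converge and classify correctly. They also qualify the unconditional decay of $E_v^\ell$. In the deep two-class circuits of Corollary 1, the upper levels shrink almost as fast as their mismatch does.

**What can be repaired.** By Lemma 1, one may repeatedly equalize the sizes $r_\ell$ while preserving their product. This removes the exponential growth of a steadily assembling run. It leaves every $\varepsilon_\ell$ and every relative pathway error unchanged, so the delay and the error floor remain.

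**Scope.** Theorem 2 concerns continuous time, linear feedback, a scalar output, one decay rate per level and orthogonally separable data. Its rate bounds do not cover runs without limiting exponents, or runs in which the product of level sizes grows exponentially. For $K$ classes we give an exact drifting solution with ratio $\sqrt{1-1/K}$ between consecutive rates (SI A.6), but no matching lower bound. The CIFAR-10 diagnostics of [1] lie outside these hypotheses, and we do not claim that drift causes the divergence reported there.

**Predictions.** Three consequences can be tested directly in simulation. 1) Reciprocal rescaling of two levels during training leaves the later learning curve unchanged. 2) In the runs of Theorem 3 with equal rates, the logarithms of the level sizes keep separating linearly after the loss has converged. 3) In the two-class example with uniform rates, the drift reverses direction at $\eta_W=2\eta_{\bar W}$. For biology, the results suggest that a cortical implementation would need regulation beyond linear decay, such as synaptic saturation.

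## Materials and Methods

All results are analytical, and no simulations were used. The proofs use only standard facts: Fubini's theorem, Grönwall's inequality and stability by linearization.

# Supporting Information

## A Theory

Section A.1 treats the symmetry. Sections A.2–A.4 prove the bounds, and Sections A.5–A.6 give the examples.

### A.1 Proof of Lemma 1 and Theorem 1

Under the rescaling, the gates are unchanged and $a_\ell$ is multiplied by $k_1\cdots k_\ell$. Hence $a_n$, $f$, $e$ and the readout update are unchanged, and $\bar a_\ell$ is multiplied by $k_\ell\cdots k_n$. Each plasticity term at level $\ell$ is multiplied by $k_\ell\prod_jk_j=k_\ell$, as is each decay term. This proves Lemma 1.

Now put $p_\ell=(1-\gamma_\ell,\eta_W^\ell,\eta_V^\ell,\eta_{\bar W}^\ell)$. Given $\theta(t)$, the next value $\theta_\ell(t+1)$ is linear in $p_\ell$. By Lemma 1 and induction, replacing each $p_\ell$ by $k_\ell p_\ell$, with $\prod k_\ell=1$, replaces $\theta_\ell(t)$ by $k_\ell^t\theta_\ell(t)$.

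Let $\mathcal E$ be the set of parameters for which both alternatives of Theorem 1 fail. It is Borel, because the iterates are Borel functions of the parameters. On $\mathcal E$, the bound $\sup_{|x|\le1}|f(x)|\le r_\ell\|\theta\|^n$ forces

$$\limsup_{t\to\infty}t^{-1}\log r_\ell(t)=0\quad\text{for every }\ell.$$

The replacement above adds $\log k_\ell$ to this exponent. So in the coordinates $\log p$, the set $\mathcal E$ meets each translate of a fixed $(n-1)$-dimensional subspace at most once. Since $n\ge2$, Fubini's theorem shows that $\mathcal E$ is null. ∎

### A.2 Setup

Call a function *tempered* if it is $O(e^{\delta t})$ for every $\delta>0$, and *negligible* if it is $O(e^{-\delta t})$ for some $\delta>0$. Write $A\approx B$ if $A-B$ is negligible. A negligible function remains negligible after multiplication by a tempered function or after taking a square root. We work on $[T,\infty)$ with $T$ large, and statements about derivatives hold almost everywhere.

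**Lemma 2 (Restart).** *Let $g>0$, let $O\subset[T,\infty)$ be relatively open, and let $X\ge0$ be locally absolutely continuous. Suppose $X$ is negligible on the boundary of $O$, and $\dot X\le-gX+\text{negligible}$ on $O$. Then $X$ is negligible on $O$.*

*Proof.* For $t\in O$, let $t_0$ be the left end of its component. Either $t_0=T$ or $t_0$ is a boundary point. So for some $C$ and $0<\delta<g$ independent of $t$,

$$X(t)\le Ce^{-g(t-t_0)}e^{-\delta t_0}+C\int_{t_0}^te^{-g(t-\tau)}e^{-\delta\tau}\,d\tau=O(e^{-\delta t}).\qquad∎$$

In particular, any vector or matrix with $\dot X\approx-gX$ is negligible.

**Removing the learning rates.** Divide each hidden matrix by the square root of its learning rate, and rescale $W_{\rm out}$ to preserve $f$. Substitution in (1) shows that all four learning rates at level $\ell$ become $\omega_\ell$. The readout rate becomes a constant $\omega_{\rm out}>0$. Growth exponents are unchanged.

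**Removing the drift.** Take a run that assembles steadily. The errors are bounded and $\prod r_\ell$ is tempered, so the readout equation shows that $W_{\rm out}$ is tempered. Since the run learns, the bound $|f(x_k)|\le\|W_{\rm out}\|\,|x_k|\prod r_\ell$ gives $\prod r_\ell=e^{o(t)}$. Therefore $\sum g_\ell=\Gamma$.

Multiply $\theta_\ell(t)$ by $e^{-(g_\ell-\gamma_\ell)t}$. These factors have product one. By the scaling computed in A.1, the new variables obey the same equations with decay $g_\ell$, and now $r_\ell=e^{o(t)}$. Also $|a_{\ell,k}|=e^{o(t)}$ for each sample $k$, because $|f(x_k)|$ is at most a tempered multiple of $|a_{\ell,k}|$.

Set $b_{n+1}=1$ and $b_\ell=\bar W_\ell b_{\ell+1}$, so that $\bar a_{\ell,k}=e_kb_\ell$. We drop the index $\ell$ when the level is fixed. Let $w_i$ and $\bar v_i$ be the rows of $W$ and $\bar V$, let $D_{ik}$ be the gate of neuron $i$ on sample $k$, and put $m=\sum_ke_ka_{\ell,k}$. The equations are

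$$
\begin{aligned}
\dot w_i&=\omega(\bar v_i\cdot b_\ell)\sum_ke_kD_{ik}a_{\ell-1,k}-gw_i, & \dot{\bar V}&=\omega\,mb_\ell^T-g\bar V,\\
\dot{\bar W}&=\omega\,Vm\,b_{\ell+1}^T-g\bar W, & \dot V&=\omega\,b_\ell m^T-gV.
\end{aligned}\tag{7}
$$

### A.3 Proof of Theorem 2

**I1 (balance).** As in [1], $V-\bar V^T$ decays at rate $g$. The quantities

$$|w_i|^2-|\bar v_i|^2\qquad\text{and}\qquad\bar W\bar W^T-VV^T$$

decay at rate $2g$. For the first, both plasticity terms equal $2\omega(\bar v_i\cdot b_\ell)m_i$, because $D_{ik}\,w_i\cdot a_{\ell-1,k}=\sigma(w_i\cdot a_{\ell-1,k})$. For the second, both equal $\omega(Vmb_\ell^T+b_\ell m^TV^T)$. All three quantities are therefore negligible.

**I2 (the feedback pathway becomes one-dimensional).** We claim that there are constant unit vectors $c_\ell$, with $c_{n+1}=1$, such that

$$V_\ell\approx\bar V_\ell^T\approx c_\ell z_\ell^T,\qquad b_\ell\approx B_\ell c_\ell,$$

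where $z_\ell:=\bar V_\ell c_\ell$, $\beta_\ell:=|z_\ell|=e^{o(t)}$ and $B_\ell:=\beta_\ell\cdots\beta_n$.

Argue downward from $b_{n+1}=1$. If $b_{\ell+1}\approx B_{\ell+1}c_{\ell+1}$, then $X=\bar W(I-c_{\ell+1}c_{\ell+1}^T)$ satisfies $\dot X\approx-gX$. Hence $\bar W\approx\zeta c_{\ell+1}^T$, with $\zeta=\bar Wc_{\ell+1}$. By I1, $VV^T\approx\zeta\zeta^T$ and $r_\ell^2\approx4|\zeta|^2$, so $|\zeta|=e^{o(t)}$.

Let $\Pi$ be the orthogonal projector onto $\zeta^\perp$. Then $\Pi VV^T\Pi\approx0$, so $\Pi V\approx0$, and

$$\frac d{dt}\frac\zeta{|\zeta|}=\frac{\omega\,(b_{\ell+1}\cdot c_{\ell+1})\,\Pi Vm}{|\zeta|}\approx0.$$

Thus $\zeta/|\zeta|\approx c_\ell$ for a constant unit vector $c_\ell$. It follows that $V\approx c_\ell c_\ell^TV\approx c_\ell z^T$, that $|\zeta|\approx\beta_\ell$, and that $b_\ell\approx B_\ell c_\ell$. This proves the claim.

Equations (7) and I1 now give

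$$\dot w_i\approx\omega Bz_i\sum_ke_kD_{ik}a_{\ell-1,k}-gw_i,\qquad \dot z\approx\omega Bm-gz,\qquad |w_i|\approx|z_i|.\tag{8}$$

For $s=\pm1$, put $z^s=\sigma(sz)$ and $u^s=|z^s|$. The vectors $z^+$ and $z^-$ have disjoint supports, so $\beta^2=(u^+)^2+(u^-)^2$. The next three steps prove, by upward induction,

$$(\mathrm P_\ell)\qquad a_{\ell,k}\approx\varphi_{\ell,k}\,z_\ell^{y_k}\quad\text{for tempered scalars }\varphi_{\ell,k}\ge0.$$

**I3 (the first level separates the classes).** Let $\mathcal C$ be the convex cone generated by the vectors $y_kx_k$. Every $w\in\mathcal C$ satisfies $y_kx_k\cdot w\ge\mu|w|$, where

$$\mu=\frac{\min_{j,k}y_jy_k\,x_j\cdot x_k}{\max_j|x_j|}>0.$$

Fix $s$ and consider the times at which $sz_i>0$. The plasticity term for $w_i$ in (8) then lies in $s\mathcal C$. Distance to a convex cone is subadditive and positively homogeneous, so $X=\operatorname{dist}(w_i,s\mathcal C)$ satisfies $\dot X\le-gX+\text{negligible}$. Where $z_i=0$, we have $X\le|w_i|\approx0$. Lemma 2 gives

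$$sy_k\,w_i\cdot x_k\ge\mu|z_i|-\text{negligible}\qquad\text{when }sz_i>0.$$

At each such time, either $D_{ik}=\mathbf 1_{y_k=s}$ for all $k$, or $|z_i|$ and $|w_i|$ lie below a fixed negligible function. In both cases,

$$D_{ik}(z_i,w_i)\approx\mathbf 1_{y_k=s}\,(z_i,w_i)\qquad\text{when }sz_i>0.\tag{9}$$

For a sample of class $s$, it follows that $|a_{1,k}|\le|x_k|u^s+\text{negligible}$. Hence $u^s=e^{o(t)}$ for each class that is present.

Put $G_s=\omega B\sum_{y_k=s}|e_k|x_k$. When $sz_i>0$, equations (8) and (9) give

$$\dot w_i\approx|z_i|G_s-gw_i,\qquad \tfrac d{dt}|z_i|\approx w_i\cdot G_s-g|z_i|.$$

When also $sz_j>0$, the plasticity terms cancel in the derivative of $Q=z_iz_j-w_i\cdot w_j$, so $\dot Q\approx-2gQ$. Moreover $Q$ is negligible where $z_iz_j=0$. Lemma 2, applied to $|Q|$, shows that at these times

$$\big|\,|z_j|w_i-|z_i|w_j\big|^2\approx2z_iz_jQ\approx0.$$

Multiply $|z_j|w_i\approx|z_i|w_j$ by $|z_j|$ and sum over all $j$ with $sz_j>0$. For a class that is present, this gives $w_i\approx|z_i|\nu_s$ whenever $sz_i>0$, where $\nu_s=\sum_jz_j^sw_j/(u^s)^2$ is tempered. By (9), the other neurons respond negligibly to class $s$. Thus $(\mathrm P_1)$ holds with $\varphi_{1,k}=\sigma(\nu_{y_k}\cdot x_k)$.

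**I4 (growth of each population).** Assume $(\mathrm P_\ell)$, and set

$$\alpha_\ell^s=B_\ell\sum_{y_k=s}|e_k|\varphi_{\ell,k}\ge0.$$

By (8), $\dot z\approx\omega(\alpha^+z^+-\alpha^-z^-)-gz$. Take positive and negative parts coordinatewise, using that the derivative of $z_i^s$ vanishes almost everywhere on its zero set. We obtain

$$\dot z_\ell^s\approx(\omega_\ell\alpha_\ell^s-g_\ell)z_\ell^s.$$

If class $s$ is absent, then $\alpha_\ell^s=0$ and $z_\ell^s\approx0$, and we put $\xi_s=0$. If it is present, then $(\mathrm P_\ell)$ and $|a_{\ell,k}|=e^{o(t)}$ imply $u_\ell^s=e^{o(t)}$. Therefore

$$\tfrac d{dt}\log u_\ell^s\approx\omega_\ell\alpha_\ell^s-g_\ell,\tag{10}$$

and $z_\ell^s/u_\ell^s$ has negligible derivative. So $z_\ell^s\approx u_\ell^s\xi_s$ for a constant unit vector $\xi_s$. In all cases $\xi_+\cdot\xi_-=0$.

**I5 (the next level inherits the separation).** By I4, $a_{\ell,k}\approx\psi_k\xi_{y_k}$ with $\psi_k=\varphi_{\ell,k}u_\ell^{y_k}\ge0$. Consider neuron $i$ at level $\ell+1$. By (8), the component of $w_i$ orthogonal to $\xi_+$ and $\xi_-$ is negligible. The components $h^s=w_i\cdot\xi_s$ obey

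$$\dot h^s\approx sz_i\,\omega B\sum_{y_k=s}|e_k|\psi_kD_{ik}-gh^s.$$

Suppose $sz_i>0$. The plasticity term for $h^s$ is nonnegative, so Lemma 2 makes $\sigma(-h^s)$ negligible at these times. For a sample of the opposite class,

$$\psi_kD_{ik}h^{-s}\approx\sigma(w_i\cdot a_{\ell,k})\ge0.$$

Consequently $\frac d{dt}(h^{-s})^2\le-2g(h^{-s})^2+\text{negligible}$, and Lemma 2 makes $h^{-s}$ negligible too. In both applications the boundary condition follows from $|w_i|\approx|z_i|$.

The same relation now gives $w_i\approx|z_i|\xi_s$ when $sz_i>0$. In matrix form,

$$W_{\ell+1}\approx z_{\ell+1}^+\xi_+^T+z_{\ell+1}^-\xi_-^T.\tag{11}$$

Thus $(\mathrm P_{\ell+1})$ holds with $\varphi_{\ell+1,k}=\psi_k$, which completes the induction. With this choice,

$$\alpha_{\ell+1}^s=\alpha_\ell^s\,u_\ell^s/\beta_\ell.\tag{12}$$

**I6 (time averages).** Write $\langle h\rangle=\lim_{t\to\infty}t^{-1}\int_T^th$. For each class that is present, (10) and $\log u_\ell^s=o(t)$ give

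$$\langle\alpha_\ell^s\rangle=g_\ell/\omega_\ell.$$

With one class, $u_\ell^s/\beta_\ell\approx1$. Then (12) shows that $g_\ell/\omega_\ell$ is constant in $\ell$.

With two classes, put

$$S=u_\ell^++u_\ell^-,\qquad J=\frac{\alpha_\ell^+u_\ell^++\alpha_\ell^-u_\ell^-}{S}\ge0.$$

By (10), $\frac d{dt}\log S\approx\omega_\ell J-g_\ell$, so $\langle J\rangle=g_\ell/\omega_\ell$. By (12), $\alpha_{\ell+1}^++\alpha_{\ell+1}^-=JS/\beta_\ell$. Since $\beta_\ell\le S\le\sqrt2\beta_\ell$,

$$J\le\alpha_{\ell+1}^++\alpha_{\ell+1}^-\le\sqrt2\,J.$$

The middle term has average $2g_{\ell+1}/\omega_{\ell+1}$. This proves (2).

**I7 (pathway error).** For a sample of class $s$, combine I2, (9) and (11):

$$\mathcal F^1(x_k)\approx s\,u_1^s\,c_1(z_2^s)^T.$$

The right-hand sides for the two classes are orthogonal and have norms $e^{o(t)}$. So for samples $j,k$ with opposite labels, the cosine between $\mathcal F^1(x_j)$ and $\mathcal F^1(x_k)$ tends to zero. This also holds in the original variables, which differ by positive scalar factors. Because $\bar W_1\bar V_2^T$ does not depend on the sample,

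$$
\begin{aligned}
\|E_p^1(x_j)\|+\|E_p^1(x_k)\|&\ge\|\mathcal F^1(x_j)-\mathcal F^1(x_k)\|\\
&\ge\big(2^{-1/2}-o(1)\big)\big(\|\mathcal F^1(x_j)\|+\|\mathcal F^1(x_k)\|\big).
\end{aligned}
$$

This proves (3). ∎

### A.4 Proof of Corollaries 1 and 2

Suppose a run learns and its weights do not grow exponentially. Then all weights are tempered, and the positive margin forces $r_\ell=e^{o(t)}$ at every level. The run therefore assembles steadily with $g_\ell=\gamma_\ell$.

By Theorem 2, the number $\gamma_2\omega_1/(\gamma_1\omega_2)$ must equal 1 on a one-class task, and must be at most $2^{-1/2}$ on a two-class task. It cannot do both. Under the hypotheses of Corollary 1 it equals $\sqrt{\eta_{\bar W}/\eta_W}>2^{-1/2}$. This proves both growth statements.

For uniform rates, (2) gives $g_{\ell+1}\le qg_\ell$. Hence

$$g_n\sum_{j=0}^{n-1}q^{-j}\le n\gamma\le g_1\sum_{j=0}^{n-1}q^j,$$

which is (4).

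For (5), suppose first that $\omega_n/\omega_1\ge2^{(n-1)/4}$. On one-class tasks, $g_1=g_n\omega_1/\omega_n\le\Gamma2^{-(n-1)/4}$. Otherwise, on two-class tasks, $g_n\le g_1(\omega_n/\omega_1)2^{-(n-1)/2}\le\Gamma2^{-(n-1)/4}$. ∎

### A.5 Proof of Theorem 3

**An invariant region.** Remove the learning rates as in A.2, keeping the decay $\gamma$. Consider the open set

$$W_1=\begin{pmatrix}u_1^+\\-u_1^-\end{pmatrix},\qquad W_\ell=\begin{pmatrix}u_\ell^+&-\chi_\ell^+\\-\chi_\ell^-&u_\ell^-\end{pmatrix}\quad(\ell\ge2),$$

$$V_\ell=(v_\ell^+,-v_\ell^-),\quad \bar V_\ell^T=(\bar v_\ell^+,-\bar v_\ell^-),\quad \bar W_\ell=\beta_\ell,\quad W_{\rm out}=(\rho^+,-\rho^-),$$

in which all letters now denote positive coordinates. Sample $s$ activates only neuron $s$ at each level. Its margin is $f^s=\rho^s\prod_\ell u_\ell^s$, and $|e_s|=1/(2+2\exp f^s)$. For $1\le\ell\le n+1$, put

$$\alpha_\ell^s=|e_s|\prod_{j<\ell}u_j^s\prod_{j=\ell}^n\beta_j.$$

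The flow is

$$
\begin{aligned}
\dot u^s&=\omega\alpha^s\bar v^s-\gamma u^s, & \dot v^s&=\omega\alpha^su^s-\gamma v^s, & \dot{\bar v}^s&=\omega\alpha^su^s-\gamma\bar v^s,\\
\dot\beta&=\frac\omega\beta\sum_s\alpha^su^sv^s-\gamma\beta, & \dot\rho^s&=\omega_{\rm out}\alpha_{n+1}^s-\gamma\rho^s, & \dot\chi^s&=-\gamma\chi^s.
\end{aligned}
$$

Positivity is preserved, and the variables $\chi$ affect nothing else.

**Coordinates modulo rescaling.** At each level take the five *defects*

$$\frac{v^s-\bar v^s}{u^s},\qquad\frac{(\bar v^s)^2-(u^s)^2}{(u^s)^2}\quad(s=\pm),\qquad\frac{\beta^2-(v^+)^2-(v^-)^2}{\beta^2}.$$

Add the coordinates

$$\delta_\ell=\log\frac{u_\ell^+}{u_\ell^-},\quad\delta_{n+1}=\log\frac{\rho^+}{\rho^-},\quad X=\frac12\sum_{\ell=1}^n\log(u_\ell^+u_\ell^-),\quad Y=\frac12\log(\rho^+\rho^-).$$

These determine all variables except $\chi$, up to the rescalings of Lemma 1. They therefore obey a smooth autonomous system.

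**An equilibrium.** Set all defects and all $\delta_\ell$ to zero, which is an invariant condition. Then both classes have the same margin $f=\exp(X+Y)$ and error size $|e|$, and $\alpha_\ell^s=2^{(n-\ell+1)/2}|e|\exp X$. With $Z=\sum_\ell\omega_\ell2^{(n-\ell+1)/2}$,

$$\dot X=Z|e|\exp X-n\gamma,\qquad\dot Y=\omega_{\rm out}|e|\exp(X-Y)-\gamma.$$

Equilibria correspond to positive solutions of

$$\frac f{1+\exp f}=\frac{2\,\omega_{\rm out}n^2\gamma}{Z^2}.\tag{13}$$

The left side exceeds $1/5$ at $f=2$ and tends to zero as $f\to\infty$. So a root $f>2$ exists for small $\gamma$. If all learning rates are 1, then $Z\ge\sqrt2\,n$ and $\gamma<1/5$ suffices. At this root,

$$\kappa:=-\frac{d\log|e|}{d\log f}=\frac{f\exp f}{1+\exp f}>1,$$

and the variables $u,v,\bar v,\beta$ at level $\ell$ have logarithmic derivative $g_\ell-\gamma$, where

$$g_\ell=n\gamma\,\omega_\ell\,2^{(n-\ell+1)/2}/Z.\tag{14}$$

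**Stability.** The numerators of the defects decay at rate $\gamma$ or $2\gamma$, as in I1. Their denominators grow at rate $g_\ell-\gamma$ or $2(g_\ell-\gamma)$, respectively. The Jacobian is therefore block triangular, and the defects contribute the eigenvalues $-g_\ell$ and $-2g_\ell$.

Exchanging the two classes fixes $(X,Y)$ and negates $\delta$, so the remaining block splits in two. The $(X,Y)$ block is

$$\gamma\begin{pmatrix}n(1-\kappa)&-n\kappa\\1-\kappa&-1-\kappa\end{pmatrix}.$$

It has negative trace and determinant $n\gamma^2(\kappa-1)>0$, so it is stable.

For the other block, put $\Sigma=\sum_{\ell=1}^{n+1}\delta_\ell$ and $g_{n+1}=\gamma$. To first order, $\log(\alpha_\ell^+/\alpha_\ell^-)=-\kappa\Sigma+\sum_{j<\ell}\delta_j$. The linearized equations are

$$\dot\delta_\ell=g_\ell\Big(-\kappa\Sigma+\sum_{j<\ell}\delta_j-\mathbf 1_{\ell=n+1}\,\delta_{n+1}\Big).$$

Along them,

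$$\frac d{dt}\sum_{\ell=1}^{n+1}\frac{\delta_\ell^2}{g_\ell}=(1-2\kappa)\Sigma^2-\sum_{\ell=1}^{n+1}\delta_\ell^2-2\delta_{n+1}^2,$$

which is negative definite. The equilibrium is thus exponentially stable.

**The resulting runs.** The basin of the equilibrium lifts to a nonempty open set of initializations. On this set the logarithmic derivatives of all weights converge, so solutions exist for all time and $r_\ell=e^{(g_\ell-\gamma)t+o(t)}$. The margins converge to $f$, and $\sum_{\ell\le n}g_\ell=n\gamma$. These runs assemble steadily, and (14) gives equality in the upper bound of (2).

Now let all learning rates be 1. For $x=1$,

$$\frac{\mathcal F^\ell(x)}{u_\ell^+u_{\ell+1}^+}\to(1,0),\qquad\frac{\bar W_\ell\bar V_{\ell+1}^T}{u_\ell^+u_{\ell+1}^+}\to\sqrt2\,(1,-1).$$

The difference of these limits has squared norm $5-2\sqrt2$. The case $x=-1$ is symmetric, which proves (6).

**One class.** Without the negative sample, the variables with superscript $-$ decay at rate $\gamma$ and decouple. Delete them from the defects, omit $\delta$, and take $X=\sum_\ell\log u_\ell^+$ and $Y=\log\rho^+$. The same argument applies with $Z=\sum_\ell\omega_\ell$ and without the factor 2 in (13). ∎

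### A.6 A drifting solution with $K$ classes

Let $\lambda=\sqrt{K/(K-1)}$ and $\Psi=\lambda(I-\mathbf 1\mathbf 1^T/K)$. The columns $\psi_k$ of $\Psi$ are unit vectors with negative pairwise inner products, and $\Psi^2=\lambda\Psi$. Take input $\psi_k$ for class $k$, the averaged softmax cross-entropy, unit learning rates and common decay $\gamma$. As in [1], let gates be zero at zero preactivation. Set

$$W_1=u_1\Psi,\qquad W_\ell=u_\ell I\ \ (\ell\ge2),\qquad V_\ell=\bar V_\ell=\bar W_\ell=u_\ell\Psi,\qquad W_{\rm out}=\rho\Psi,$$

with $u_\ell,\rho>0$ and $U=\prod_\ell u_\ell$.

Sample $k$ activates only neuron $k$. Its error is $\epsilon(\rho U)\psi_k$ for a continuous positive function $\epsilon$. Substitution in (1) shows that this form is preserved, with

$$\dot u_\ell=(\epsilon U\lambda^{n-\ell+1}-\gamma)u_\ell,\qquad\dot\rho=\epsilon U-\gamma\rho.$$

Put $Z=\sum_{j=1}^n\lambda^j$. For small $\gamma$, the equation $\phi\,\epsilon(\phi)=n^2\gamma/Z^2$ has a positive root $\phi$. Choose $\rho=n/Z$ and $U=\phi/\rho$. Then $\rho$, $U$ and the correctly classifying output are constant, while

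$$u_\ell(t)=u_\ell(0)e^{(g_\ell-\gamma)t},\qquad g_\ell=n\gamma\lambda^{n-\ell+1}/Z.$$

Thus $g_{\ell+1}/g_\ell=\sqrt{1-1/K}$. ∎
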